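# MinDown: A Short Proof of the Noise Down Theorem, with a Corrected Sampler

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *iReduct* algorithm of Xiao, Bender, Hay, and Gehrke rests on one theorem: an answer carrying Laplace noise can be resampled at a smaller scale, so that the old answer reveals nothing beyond the new one. The proofs of this fact that we know build the old answer from the new one, and must then be inverted to yield a resampling procedure.

This paper gives a direct proof. We present *MinDown*, a resampler that draws three exponential variables and takes two minima. Its correctness, for all real-valued queries and all pairs of scales, follows from one change of variables. With *MinDown* as its resampler, *iReduct* is $\epsilon$-differentially private. A change of resampler is necessary. The originally printed formula satisfies the two claimed identities, as we prove in a few lines, but it is not in general a probability density. Every resampler that satisfies the theorem for all real-valued queries yields the same joint distribution as ours.

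**Categories and Subject Descriptors:** H.2.0 [Database Management]: Security, integrity, and protection

**General Terms:** Algorithms, Theory

**Keywords:** Differential Privacy, Laplace Noise, Gradual Release

## 1. INTRODUCTION

A data publisher often learns how accurate an answer needs to be only after seeing a rough version of it. If the refined answer is drawn independently, both versions consume privacy budget. Xiao et al. [14] proposed to correlate the two, so that only the refined answer is paid for. Their Theorem 1, the *Noise Down theorem*, asserts that a certain resampling rule does this while keeping the noise exactly Laplace. Their Theorem 2 asserts that *iReduct*, which applies the rule adaptively, is differentially private. The conference paper states both theorems without proof.

The standard proof that such a rule exists is due to Koufogiannis et al. [9]. It writes down a joint distribution with a singular part, checks a marginal by integrating over three intervals, conditions on the old answer, and then designs a sampler for the resulting mixture. Characteristic functions can replace the integration (Section 6), but the conditioning and the sampler design remain.

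**Our Contributions.** We replace all of these steps with one classical fact: the minimum and the difference of two independent exponential variables are independent. We prove this fact in Section 2. In Section 4 it yields a three-line resampler, *MinDown*, and a proof of the Noise Down theorem that evaluates no integral, uses no transform, and computes no conditional density. The privacy of *iReduct* with this resampler follows.

Our theorems have the conclusions and the parameter ranges claimed in [14], but they concern a corrected resampler. We account for the difference as follows.

- Read as a pair of identities about the printed formula, the Noise Down theorem is true, and we prove it. The formula, however, need not integrate to one (Section 3).
- For integer answers and discrete Laplace noise, our construction gives exactly the printed formula, up to a constant factor (Section 5).
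- No conditional density satisfies the theorem for all real-valued queries, and the distribution produced by *MinDown* is the only possible one. With the printed sampler, both theorems of [14] fail on an explicit instance (Appendix A).

The proofs in Section 4 depend only on Section 2.

## 2. PRELIMINARIES

### 2.1 Problem Formulation

Let $q$ be a real-valued query on a dataset $T$, and let $\mu=q(T)$. Fix scales $\lambda>\lambda'>0$. Table 1 lists our notation.

| Symbol | Description |
|---|---|
| $a,\ b$ | the rates $1/\lambda$ and $1/\lambda'$, so that $a<b$ |
| $p_r$ | the density of the Laplace distribution with mean $0$ and scale $1/r$ |
| $\mathrm{Exp}(r)$ | the exponential distribution, with density $re^{-rx}$ on $x\ge 0$ |
| $x^+,\ x^-$ | $\max\{x,0\}$ and $\max\{-x,0\}$ |

**Table 1: Notation**

Thus $p_r(x)=\frac r2e^{-r|x|}$. We are given a noisy answer $Y$ such that $Y-\mu$ has density $p_a$. A *resampler* takes $(\mu,Y,\lambda,\lambda')$ and uses fresh randomness to return a new answer $Y'$.

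**DEFINITION 1 (NOISE DOWN PROPERTIES).** *A resampler has the Noise Down properties for $q$ if:*

- **(P1)** *on every dataset, $Y'-\mu$ has density $p_b$;*
- **(P2)** *under every prior on $T$, the posterior of $T$ given $(Y,Y')$ equals its posterior given $Y'$.* □

These are the two conclusions of Theorem 1 in [14], where (P2) appears as Equation 5.

Two datasets are *neighbors* if one arises from the other by changing a single tuple. An algorithm $\mathcal G$ is *$\epsilon$-differentially private* [5] if $\Pr[\mathcal G(T_1)\in S]\le e^\epsilon\Pr[\mathcal G(T_2)\in S]$ for all neighbors $T_1,T_2$ and all measurable $S$. For queries $Q=[q_1,\dots,q_m]$ and scales $\Lambda=[\lambda_1,\dots,\lambda_m]$, the *generalized sensitivity* is

$$GS(Q,\Lambda)=\sup_{T_1,T_2\text{ neighbors}}\ \sum_{i=1}^m\frac{|q_i(T_1)-q_i(T_2)|}{\lambda_i}.$$

### 2.2 Minima and Differences

The following lemma is classical (see [4]).

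**LEMMA 1 (MINIMUM AND DIFFERENCE).** *For nonnegative random variables $U,V$ and rates $r,s>0$, the following are equivalent.*

1. *$U\sim\mathrm{Exp}(r)$ and $V\sim\mathrm{Exp}(s)$, independently.*
2. *$\min\{U,V\}\sim\mathrm{Exp}(r+s)$ and, independently, $U-V$ has density $\frac{rs}{r+s}e^{-rd^+-sd^-}$ at $d$.*

*When $r=s$, the last density is $p_r$.*

**PROOF.** The map $(u,v)\mapsto(t,d)=(\min\{u,v\},\,u-v)$ is a bijection from $[0,\infty)^2$ to $[0,\infty)\times\mathbb R$, with inverse $u=t+d^+$, $v=t+d^-$. It preserves area, being linear with determinant $\pm1$ on each side of the diagonal. Under this map,

$$re^{-ru}\cdot se^{-sv}=(r+s)e^{-(r+s)t}\cdot\frac{rs}{r+s}e^{-rd^+-sd^-}.\qquad\square$$

## 3. A FIRST CUT: THE PRINTED FORMULA

### 3.1 The Two Identities

For a function $g$, define

$$(Dg)(x)=\frac{2\cosh(b)\,g(x)-g(x-1)-g(x+1)}{2\cosh(b)-2}.$$

In this notation, the Noise Down distribution of [14, Equations 6 and 7] is

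$$f_\mu(y'\mid y)=\frac{p_b(y'-\mu)}{p_a(y-\mu)}\,\gamma(y-y'),\qquad\gamma=Dp_a.\tag{1}$$

We have $p_a(x-1)+p_a(x+1)\le2\cosh(a)\,p_a(x)$, with equality when $|x|\ge1$. Hence

$$\gamma(x)\ge c\,p_a(x)>0,\qquad\text{where } c=\frac{\cosh b-\cosh a}{\cosh b-1},\tag{2}$$

and $\gamma(x)=c\,p_a(x)$ when $|x|\ge1$.

**PROPOSITION 1 (IDENTITIES FOR THE PRINTED FORMULA).** *The function $J_\mu(y,y')=p_a(y-\mu)f_\mu(y'\mid y)$ is a probability density on $\mathbb R^2$. If $(Y,Y')$ has density $J_{q(T)}$ on each dataset $T$, then (P1) and (P2) hold.*

**PROOF.** By Equation 1, $J_\mu(y,y')=p_b(y'-\mu)\,\gamma(y-y')$. The positive function $\gamma$ is a linear combination of three densities with coefficients summing to one, so $\int\gamma=1$. Integrating out $y$ therefore leaves $p_b(y'-\mu)$, which proves the first claim and (P1). The factor $\gamma(y-y')$ does not involve $T$, so it cancels in Bayes' rule for every $y$ and $y'$. This proves (P2). □

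### 3.2 The Defect

If $f_\mu(\cdot\mid y)$ were a probability density, Proposition 1 would be the whole Noise Down theorem. The next example shows that it need not be one.

**EXAMPLE 1.** Take $\lambda=2$, $\lambda'=1$, $\mu=0$, and $y=11$, so that $c=0.7649\ldots$. For $y'\le10$, the equality case of Equation 2 gives $f_0(y'\mid11)=\frac c2e^{y'/2-|y'|}$. Since $f_0$ is positive,

$$\int_{\mathbb R}f_0(y'\mid11)\,dy'\ >\ \frac c3+c\,(1-e^{-5})\ >\ 1.01.\qquad\square$$

Equivalently, the first marginal of $J_\mu$ is not the Laplace distribution from which the algorithm starts. Proposition 1 alone therefore does not justify *iReduct*, which needs an actual resampler.

## 4. NOISE REDUCTION BY MINIMA

Section 4.1 explains the idea behind *MinDown*. Section 4.2 proves the Noise Down theorem for it, and Section 4.3 applies the theorem to *iReduct*.

### 4.1 Rationale of *MinDown*

One-sided noise is easy to reduce. Taking the minimum of an $\mathrm{Exp}(a)$ variable and a fresh $\mathrm{Exp}(b-a)$ variable leaves an $\mathrm{Exp}(b)$ variable, and the amount removed is independent of the amount left.

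Laplace noise is the difference of two exponentials, so we would like to shorten each of them in this way. The resampler sees only their difference, and to recover both it also needs their minimum. By Lemma 1 the minimum is independent of the difference, so it can be drawn afresh.

### 4.2 The Noise Down Theorem

> **Algorithm** *MinDown* $(\mu,y,\lambda,\lambda')$
> 1. draw $M\sim\mathrm{Exp}(2a)$ and $F,G\sim\mathrm{Exp}(b-a)$, all independently
> 2. let $A=M+(y-\mu)^+$ and $B=M+(y-\mu)^-$
> 3. return $\mu+\min\{A,F\}-\min\{B,G\}$

**Figure 1: The *MinDown* Algorithm**

**THEOREM 1 (PROPERTIES OF *MinDown*).** *Let $q$ be any real-valued query and $\lambda>\lambda'>0$. Let $Y$ be Laplace with mean $\mu=q(T)$ and scale $\lambda$, and let $Y'=\textit{MinDown}(\mu,Y,\lambda,\lambda')$. Then (P1) and (P2) hold. Moreover, on each dataset, $Y-Y'$ is independent of $Y'$, and its distribution does not depend on the dataset.*

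**PROOF.** Fix $T$. Since $\min\{A,B\}=M$ and $A-B=Y-\mu$, Lemma 1 shows that $A$ and $B$ are independent $\mathrm{Exp}(a)$ variables. Apply the lemma to each of the independent pairs $(A,F)$ and $(B,G)$. It shows that

$$\min\{A,F\},\qquad\min\{B,G\},\qquad A-F,\qquad B-G$$

are mutually independent, and that the first two are $\mathrm{Exp}(b)$.

The difference of the first two is $Y'-\mu$, which has density $p_b$ by the lemma. This is (P1). The last two determine

$$W=Y-Y'=(A-F)^+-(B-G)^+.$$

So $W$ is independent of $Y'$, and its distribution depends only on $a$ and $b$. Under any prior, $W$ is therefore independent of $(T,Y')$. Observing $(Y,Y')$ is the same as observing $(W,Y')$, and (P2) follows. □

In particular, both posteriors in (P2) are given, for all $y$ and $y'$, by reweighting the prior with $p_b(y'-q(T))$.

### 4.3 Privacy of *iReduct*

We recall the algorithm of [14, Figure 4]. It sets every scale to $\lambda_{max}$, and returns $\emptyset$ if $GS(Q,\Lambda)>\epsilon$. Otherwise it answers each query with independent Laplace noise.

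It then repeatedly selects a set of queries and tries to lower their scales by $\lambda_\Delta>0$. If the new scales are positive and satisfy $GS(Q,\Lambda)\le\epsilon$, the selected answers are resampled. If not, the scales are restored and the selected queries are retired. When no queries remain, the current answers are returned. The selection rule is arbitrary, except that it sees $T$ only through the noisy answers produced so far.

**THEOREM 2 (PRIVACY OF *iReduct*).** *With MinDown as its resampler, iReduct is $\epsilon'$-differentially private for every $\epsilon'\ge\epsilon$. This holds even if all intermediate answers and scales are published.*

**PROOF.** The initial test does not depend on $T$, so assume that it passes. Independently for each query $q_i$, generate in advance the chain $Y_{i,0},Y_{i,1},\dots$ of answers at the finitely many positive scales $\lambda_{max}-j\lambda_\Delta$, by repeated calls to *MinDown*. To resample $q_i$, the algorithm now reads the next entry of its chain. Let $W_{i,j}=Y_{i,j-1}-Y_{i,j}$.

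On a fixed dataset, Theorem 1 shows that each $Y_{i,j}$ is Laplace with mean $q_i(T)$ and the stated scale, and that the distribution of $W_{i,j}$ does not depend on $T$. Furthermore, $W_{i,1},\dots,W_{i,j},Y_{i,j}$ are mutually independent. This follows by induction on $j$, since the pair $(W_{i,j+1},Y_{i,j+1})$ is computed from $Y_{i,j}$ and fresh randomness, and has independent components by Theorem 1.

Call $k=(k_1,\dots,k_m)$ *admissible* if the scales $\lambda_{max}-k_i\lambda_\Delta$ are positive and give generalized sensitivity at most $\epsilon$. For such $k$, the triangle inequality shows that the product Laplace density of $(Y_{i,k_i})_i$ changes by a factor of at most $e^\epsilon$ between neighbors $T_1,T_2$. The array $P_k=(Y_{i,j})_{i\le m,\,j\le k_i}$ is a fixed function of this vector and of independent increments whose distribution does not depend on $T$. Hence, for every measurable $E$,

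$$\Pr\nolimits_{T_1}[P_k\in E]\le e^\epsilon\Pr\nolimits_{T_2}[P_k\in E].\tag{3}$$

Fix any coins used by the selection rule, and fix a measurable set $S$ of transcripts. The algorithm sees $T$ only through the entries that it reads. So the event that it halts having read exactly $P_k$, with a transcript in $S$, has the form $\{P_k\in E_k\}$, where $E_k$ does not depend on $T$. These events are disjoint, and the algorithm halts only at admissible $k$. Summing Equation 3 over $k$ with $E=E_k$, and averaging over the coins, completes the proof. □

## 5. CASE STUDY: INTEGER COUNTS

The queries in the application of [14] are counts. If the noise is also an integer, the same proof gives the Noise Down theorem for the printed formula itself, once that formula is normalized. Let $\bar p_r(n)=\tanh(r/2)\,e^{-r|n|}$ denote the discrete Laplace distribution on $\mathbb Z$.

**PROPOSITION 2 (RECOVERING THE PRINTED FORMULA).** *Let $q$ be integer-valued, let $Y-\mu$ have distribution $\bar p_a$, and run MinDown with $M,F,G$ rounded down to integers. Then the conclusions of Theorem 1 hold with $\bar p_b$ in place of $p_b$. Furthermore, for all integers $y,y'$,*

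$$\Pr[Y'=y'\mid Y=y]=\frac{\tanh(b/2)}{b/2}\,f_\mu(y'\mid y).$$

**PROOF.** An $\mathrm{Exp}(r)$ variable rounded down has mass proportional to $e^{-rn}$ at $n\ge0$. The bijection in Lemma 1 restricts to a bijection between integer points, and the exponentials factor as before. So the lemma holds for rounded exponentials, with $\bar p_r$ as the distribution of the difference when $r=s$. The proof of Theorem 1 then applies unchanged.

Let $w$ be the distribution of $Y-Y'$. Independence gives $\bar p_a=w*\bar p_b$. By direct substitution, $D\bar p_b$ equals $1$ at zero and $0$ at every other integer. Since $D$ commutes with convolution, $w=D\bar p_a$. The conditional probability is therefore

$$\frac{\bar p_b(y'-\mu)}{\bar p_a(y-\mu)}\,(D\bar p_a)(y-y'),$$

which is Equation 1 multiplied by the stated constant. □

## 6. RELATED WORK

The Noise Down properties and *iReduct* are due to Xiao et al. [14]. The work closest to ours is that of Koufogiannis et al. [9], who give an exact joint distribution for Laplace noise (their Theorem 10), its conditional distribution, and a sampler. By Proposition 3 below, *MinDown* produces their joint distribution. Our contribution is its representation by two minima, and the proof that this representation allows. Andersson et al. [1] treat releases made in arbitrary order for a class of additive noises that includes the Laplace and exponential families. They also construct noisier answers from more accurate ones, and then condition.

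The shortest earlier argument that we know is the classical self-decomposability of the Laplace distribution [8]. With $\rho=(\lambda'/\lambda)^2$, it is the following identity of characteristic functions:

$$\frac1{1+\lambda^2t^2}=\frac1{1+\lambda'^2t^2}\left(\rho+\frac{1-\rho}{1+\lambda^2t^2}\right).$$

Given the transform of $p_r$ and the Fourier uniqueness theorem, this quickly shows that a suitable pair $(Y,Y')$ exists. It produces $Y$ from $Y'$, however, whereas the Noise Down theorem concerns an explicit rule that produces $Y'$ from $Y$. Obtaining that rule requires conditioning a measure with a singular part. Sampling from the result requires the masses of an atom and three exponential pieces. The proof of Theorem 1 needs none of these steps.

Our ingredients have a history. Crawford [4] studies the independence of minimum and difference as a characterization of exponential and geometric distributions. The one-sided step in Section 4.1 underlies the exponential process of Tavares [12], which Chernick et al. [3] identify as the time reversal of an additive autoregression. Littlejohn [11] gives the geometric analogue. Our proof of Theorem 2 adapts to several interleaved chains the prefix argument of Ligett et al. [10], whose mechanism is extended by Whitehouse et al. [13].

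For counts, release at several privacy levels is due to Gupte and Sundararajan [6], whose three-term criterion corresponds to the operator $D$. That $D$ inverts discrete Laplace noise is also shown by Hillebrand et al. [7]. The continuous inversion formula used in Appendix A appears in Calmon et al. [2].

## 7. CONCLUSIONS

Laplace noise can be reduced by splitting it into two exponential variables and shortening each with a minimum. One change of variables shows that the result is again Laplace, and that the removed noise is independent of it. This proves the Noise Down theorem, with its necessary correction, for all real-valued queries and all scales. It also gives the privacy of *iReduct* with the corrected resampler. The formula printed in [14] is, up to normalization, the integer version of the same construction.

## APPENDIX

## A. NECESSITY OF THE CORRECTION

We first show that the Noise Down properties leave no freedom in the distribution of $(Y,Y')$. In particular, normalizing Equation 1 over the real line cannot repair it.

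**PROPOSITION 3 (UNIQUENESS).** *Fix $\lambda>\lambda'>0$. Suppose that a resampler satisfies (P1) and (P2) for every real-valued query. Then, for every $\mu$, it gives $(Y,Y')$ the same distribution as MinDown does. Consequently, it has no conditional density.*

**PROOF.** Fix a Borel set $S$, and let $h(y')$ be a version of $\Pr[Y\in S\mid Y'=y']$ when the true answer is $0$. For any $\mu$, take a query with answers $0$ and $\mu$ on two datasets, and the uniform prior on those datasets. Property (P2) says that $T$ and $Y$ are independent given $Y'$. By (P1), $Y'$ has a positive density on both datasets. So $h$ is also a version of the conditional probability when the true answer is $\mu$, and

$$\int_S p_a(y-\mu)\,dy=(p_b*h)(\mu)\qquad\text{for all }\mu\in\mathbb R.$$

The left side, which we call $H(\mu)$, does not depend on the resampler. Since $p_b-p_b''/b^2=\delta_0$ in the sense of distributions, we have $h=H-H''/b^2$. This determines $h$ almost everywhere, and together with (P1) it determines the joint distribution.

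Under *MinDown*, $Y'=Y$ whenever $A<F$ and $B<G$, an event of probability $(a/b)^2>0$. A resampler with a conditional density would have $\Pr[Y'=Y]=0$. □

Next we show that the defect reaches the privacy guarantee. We make no claim about the size of the violation at the scales used in the experiments of [14].

**PROPOSITION 4 (FAILURE OF THE PRINTED SAMPLER).** *Run iReduct with the sampler of [14, Figure 3] on one count query of sensitivity $1$, always selecting that query, with $\lambda_{max}=2$ and $\lambda_\Delta=\epsilon=1$. The output noise is not Laplace with scale $1$, and the algorithm is not $1$-differentially private.*

**PROOF.** The algorithm resamples exactly once, from scale $2$ to scale $1$. Write $z=y-\mu$ and $x=y'-\mu$. For $z\ge0$, let $\xi=\min\{0,z-1\}$. The printed sampler chooses one of the intervals

$$(-\infty,\xi],\qquad(\xi,z-1],\qquad[z+1,\infty),\qquad(z-1,z+1),$$

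with probabilities that depend only on $z$. On the first three, it draws $x$ with density proportional to $e^{3x/2}$, $e^{-x/2}$, and $e^{-3x/2}$, respectively. Negative $z$ is handled by reflection.

The first interval is chosen if a uniform $u\in[0,1]$ satisfies $u<\theta_1$. Failing that, the second is chosen if $u\le\theta_1+\theta_2$. For $z\ge1$, Equations 8 and 9 of [14] simplify to

$$\theta_1=c/3,\qquad\theta_2=\cosh(1)\,c\,\bigl(1-e^{-(z-1)/2}\bigr),$$

with $c$ as in Example 1. For $z\ge11$, that example gives $\theta_1+\theta_2>1$, with or without the factor $\cosh(1)$. For such $z$, the second interval is chosen with probability $1-c/3$, and the last two are never chosen.

Let $g$ be the density of the output noise, and take $x>12$. From $z<11$, the point $x$ can be reached only in the interval that is unbounded to the right. These $z$ contribute $C_1e^{-3x/2}$ to $g(x)$, for a constant $C_1\ge0$. The remaining $z$ contribute

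$$\int_{x+1}^\infty\frac14e^{-z/2}\,\Bigl(1-\frac c3\Bigr)\,\frac{\frac12e^{-x/2}}{1-e^{-(z-1)/2}}\,dz.$$

Substituting $z=x+1+t$, we obtain, for a constant $C_2>0$,

$$e^xg(x)=C_1e^{-x/2}+C_2\int_0^\infty\frac{e^{-t/2}}{1-e^{-(x+t)/2}}\,dt.$$

The right side is strictly decreasing in $x$. Hence $g$ is not the density $p_1$, and $g(x)>e\cdot g(x+1)$ for all $x>12$. For neighbors with counts $n+1$ and $n$, the event $\{Y'>n+13\}$ has probabilities $\int_{12}^\infty g$ and $\int_{13}^\infty g$, respectively. Their ratio exceeds $e$. □
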